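\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Indiana Jones with Empty Pockets: Executing Read-Only Move Lists In-Place at Every Processor Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
With $n$ synchronous processors, any $n$ simultaneous copies within an array can be made in-place: each processor stashes a value and then writes it. This is how the Indiana Jones swap of Goodrich and Sridhar moves data, and it needs one stash per value. We ask whether the same step can be carried out with $p<n$ stashes. We show that it can, provided that the moves form a read-only list and the entries are $\Theta(\log n)$-bit words on which we may do arithmetic. Our deterministic algorithm takes $O((n/p)\polylog n)$ time for every $p\le n$, with $O(1)$ words per processor and no auxiliary shared memory. Within the same bounds, we stably sort an array by $O(\log n)$-bit integer keys that stay in a separate read-only array. For such keys, this improves the time of catalytic sorting from $n^{1+o(1)}$ to $n\polylog n$. If the keys can only be compared, we prove that deterministic algorithms with this much memory need $\Omega((n/p)^{3/2}/\sqrt{\log n})$ time.
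\end{abstract}

\section{Introduction}

Parallel programs spend much of their time gathering, scattering and permuting arrays. Often the pattern of movement is stored apart from the data and may not be changed. For example, one column of a table may have to be put in the order of another column that other tasks are still reading. The usual implementation writes to a second array, which doubles the memory needed for the data.

Goodrich and Sridhar~\cite{GS} observe that $n$ synchronous processors need no second array. In their \emph{Indiana Jones (IJ) swap}, each processor keeps a value in a private stash while the shared cell is overwritten. However, the $n$ stashes together are as large as the array. Scheduling such a step on $p$ processors by Brent's theorem~\cite{Brent} therefore takes $\Theta(n/p)$ words per processor. They avoid this cost for several problems by designing a sweep for each one. We ask about the step itself: \emph{can an arbitrary stash-and-write step be executed in-place with fewer stashes than values?}

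\subsection{Prior Work}

Gu, Obeya and Shun~\cite{GOS} define parallel in-place (PIP) models for fork-join programs. We use the \emph{Synchronous Strict PIP} model of~\cite{GS}. It asks for a PRAM algorithm that, for every $1\le p\le n$, runs in $O((n/p)\polylog n)$ time with $O(1)$ private words per processor and no shared memory beyond the input.

The best-studied case of our question has $p=1$ and a permutation $\pi$ that can be evaluated at any point. One can then follow cycles. Fich, Munro and Poblete~\cite{FMP} do so in $O(n\log n)$ time with $O(\log n)$ words. With $O(1)$ words, hashing gives $O(n\log n)$ expected time, and Dudek, Gawrychowski and Pokorski~\cite{DGP} give a deterministic $O(n^{1+\varepsilon})$ bound. Unlike ours, these algorithms treat entries as indivisible. They do not extend to a list of moves, where finding the move that reads a given cell takes a scan of the list. Schedulers for such lists~\cite{RSL,Shibata} keep a writable record for every move or interval.

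In-place algorithms often obtain working memory by encoding bits in the order of their elements~\cite{FMPa,HM}. This is not open to us, because the initial order is information that we must keep. Our sorting problem also differs from in-place sorting with read-only keys in the sense of~\cite{FMPa}, where keys cannot be altered but do travel with their records.

Our tools come from \emph{catalytic} computation~\cite{BCKLS}, which uses memory that is already full and restores it afterwards. The closest work is by Morrison Orozco, Sheffield and Williams~\cite{MSW}. With $O(\log n)$ clean bits, they XOR the sorted version of a read-only list of $\beta$-bit keys into catalytic memory in $\beta n^{1+o(1)}$ time. They evaluate a shallow sorting circuit at a cost exponential in its depth.

Some restriction on the steps that we simulate appears necessary. Cook et al.~\cite{CGMPS} show, under a cryptographic assumption, that some maps cannot be computed in-place even though each output bit depends on only four input bits.

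\subsection{Our Contributions}

Throughout, $A[0..n)$ is an array of arbitrary $b$-bit words, where $3\log n\le b=O(\log n)$ and $n$ is sufficiently large. The notation $\Ot$ hides factors polylogarithmic in $n$.

\begin{definition}\label{def:problems}
In the \emph{simultaneous move} problem, we are given a read-only list of at most $n$ pairs $(r_i,w_i)$. Each cell $A[w_i]$ must receive the original value of $A[r_i]$. Sources and destinations may repeat, and the earliest move into a cell wins. All other cells keep their values.

In the \emph{stationary-key sorting} problem, we are given a read-only array $K[0..n)$. We must apply to $A$ the permutation that would stably sort $K$.
\end{definition}

We give deterministic Synchronous Strict PIP algorithms for simultaneous moves and for stationary-key sorting with $O(\log n)$-bit integer keys. They run on the exclusive-read, exclusive-write (EREW) PRAM. We know of no earlier $\Ot(n)$-time algorithm with $O(1)$ words for either problem, even for $p=1$. We also show that no such deterministic algorithm exists for keys that can only be compared. See Table~\ref{tab:results}.

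\begin{table}[t]
\centering
\begin{tabular}{|l|c|}
\hline
\textbf{Problem} & \textbf{Time}\\
\hline
Simultaneous move & $\Ot(n/p)$\\
\hline
Stationary integer keys & $\Ot(n/p)$\\
\hline
Stationary comparison keys & $\Omega((n/p)^{3/2}/\sqrt{\log n})$\\
\hline
Catalytic integer sorting & $\Ot(n)$, was $n^{1+o(1)}$~\cite{MSW}\\
\hline
\end{tabular}
\medskip
\caption{Our bounds for deterministic algorithms with $O(1)$ words per processor. Integer keys have $O(\log n)$ bits.}
\label{tab:results}
\end{table}

The addresses may be computed on demand from read-only data, in polylogarithmic time and $O(1)$ words each. They may not depend on the values being moved. The hidden polylogarithmic factors are large, and we make no claim of work-efficiency.

Our algorithms move data by polylogarithmically many stable partitions. There is no room to store the marks that steer a partition, so we compute them catalytically in another part of $A$ (Section~\ref{sec:borrow}). This is affordable if the marks are obtained from the input in a constant number of nested steps. In an ordinary radix sort, however, each round's marks depend on all previous rounds. We remove this dependence in two ways. In Section~\ref{sec:route}, we arrange that the current order is always described by a short window of a known bit string. In Section~\ref{sec:main}, we sort long keys by letting sorted chunks meet at nodes of a trie. Section~\ref{sec:lower} proves the lower bound.

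\section{Borrowing the Array}\label{sec:borrow}

This section develops the operations from which our algorithms are built. It is the only part of the upper bounds that mentions processors.

\subsection{Short Programs}

Arithmetic on cells is modulo $2^b$. A \emph{pass} is a loop with $\Ot(n)$ iterations. Each iteration uses polylogarithmic time and $O(1)$ words, and may read the input, the cells of $A$, and $O(1)$ \emph{control words}. A cell changed by one iteration may not be accessed by another, except that several iterations may add to a cell that none of them reads.

A \emph{short program} is a sequence of polylogarithmically many passes. They are issued by a sequential controller, which owns the control words and may work on $A$ for polylogarithmic time between passes.

\begin{lemma}\label{lem:short}
For every $p\le n$, a short program runs in $\Ot(n/p)$ time on a $p$-processor EREW PRAM with $O(1)$ words per processor and no auxiliary shared memory.
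\end{lemma}
\begin{proof}
Processors communicate by windowing~\cite{GS}: processor $i$ stashes $A[i]$, uses that cell as a mailbox, and later restores it. In this way they can broadcast, compute segmented prefix sums, and sort one record per processor with Batcher's network~\cite{Batcher}, all in polylogarithmic time.

Processor $0$ is the controller and broadcasts the control words before each pass. We run the iterations $p$ at a time in lockstep. To serve one round of memory requests, we sort them by address and combine those for the same address, summing any additions. We restore the mailboxes, and one processor per address makes the access. A segmented broadcast and a second sort return the answers.
\end{proof}

\subsection{Transparent Arrays}

A \emph{loan} is an interval of $\lfloor n/8\rfloor$ cells of $A$, which we will use as working memory and then restore. It contains a \emph{reserve} of polylogarithmic size and a constant number of \emph{blocks}. Each block has $m$ cells, where $m=\Theta(n)$ is a power of two.

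We will compute with arrays of length $\Ot(n)$ that are never stored. We pad them with zeros and cut them into aligned \emph{pieces} of $m$ entries. An array is \emph{explicit} if each entry can be computed in polylogarithmic time and $O(1)$ words from its index, the input, the control words, and cells that we hold fixed. The next notion adapts transparent computation~\cite{BC,BCKLS}.

\begin{definition}
An array is \emph{transparent} if a short program can add any requested piece to, or subtract it from, a given target block. The program may use $O(1)$ other blocks as helpers. It must work whatever the blocks contain, and must leave every cell outside the target as it found it.
\end{definition}

If one program handles a polylogarithmic family of arrays, we regard the family as one array indexed by tuples.

\begin{lemma}\label{lem:closure}
Let $u$ and $u'$ be transparent. So are:
\begin{enumerate}
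\item[(a)] every explicit array;
\item[(b)] the prefix sums of $u$, and $v[t]=\sum_{e:\,t_e=t}\alpha_e u[s_e]$ for any explicit list of $\Ot(n)$ triples $(s_e,t_e,\alpha_e)$;
\item[(c)] the entrywise value of an explicit arithmetic formula of fan-in two and depth $O(\log\log n)$ whose leaves form a transparent family;
\item[(d)] the bits of the entries of $u$, and the entrywise indicators of $u=u'$ and $u<u'$.
\end{enumerate}
Moreover, a short program can read any entry of $u$ into a control word, or add $u$ to cells outside the loan on which $u$ does not depend.
\end{lemma}
\begin{proof}
Let $Y$ be the target and let $Z,Z'$ be helpers. We describe addition; subtraction is symmetric. Part (a) is one pass.

For (b), treat each piece $x$ of $u$ in turn. Let $M$ be the linear map giving its contribution to the requested piece, and run
\[
Y\me MZ,\quad Z\pe x,\quad Y\pe MZ,\quad Z\me x.
\]
For a list of triples, $Y\pe MZ$ is one pass. For prefix sums, we replace $Z$ by its prefix sums in $O(\log n)$ passes of additions along a binary tree, add the appropriate entries to $Y$, and undo those passes.

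Part (c) is the method of Ben-Or and Cleve~\cite{BC}. A sum takes two recursive calls. For a product $fg$, run
\begin{align*}
&Y\pe ZZ', && Z\pe f, && Y\me ZZ', && Z'\pe g,\\
&Y\pe ZZ', && Z\me f, && Y\me ZZ', && Z'\me g.
\end{align*}
If the helpers start at $z,z'$, then $Y$ gains
\[
zz'-(z+f)z'+(z+f)(z'+g)-z(z'+g)=fg.
\]
The recursive calls use the same three blocks with their roles permuted, and the leaves use separate helpers. Depth $d$ costs at most $4^d$ leaf calls and $O(d)$ bits of stack.

For (d), let $z$ be the contents of a block $Z$ set aside for this purpose, and let $x$ be a piece of $u$. One pass adds the $j$th bits of $z$ to another block. Surrounding that pass by $Z\pe x$ and $Z\me x$ does the same for $z+x$. Every bit of $x=(z+x)-z$ is a carry-lookahead formula of depth $O(\log b)$ in these bits. We write AND as a product and NOT as subtraction from $1$, and evaluate the formula as in (c). Comparisons are formulas of the same depth in the bits of $u$ and $u'$.

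For the last claim, take the difference between the contents of a block before and after adding a piece.
\end{proof}

By prefix sums and binary search, the controller can also count the ones in any prefix of a transparent array of bits and locate the $i$th one.

Each use of Lemma~\ref{lem:closure}, or of Lemma~\ref{lem:partition} below, multiplies the number of passes by a polylogarithmic factor. It needs $O(1)$ further blocks and control words. \emph{We nest these rules only to constant depth.} In particular, none of our loops defines an array in terms of its counterpart from the previous round. The number of blocks is therefore a constant independent of $m$, and we choose $m$ last so that they fit in the loan.

\subsection{Stable Partition}

For an array $\mu$ of bits, let $\Pi_\mu$ be the permutation that moves the items marked $1$ to the front and preserves the order of both groups. We realize it with the standard butterfly packing network (see~\cite{Leighton}). The switches are controlled through borrowed bits, as in Barenco et al.~\cite{Barenco}.

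\begin{lemma}\label{lem:partition}
Let $\mu$ be transparent. A short program applies $\Pi_\mu$ or $\Pi_\mu^{-1}$ to any interval of $|\mu|$ cells outside the loan on which $\mu$ does not depend. If $u$ is transparent, then so are $\Pi_\mu u$ and $\Pi_\mu^{-1}u$.
\end{lemma}
\begin{proof}
First suppose that $|\mu|=2^k\le m$. Let $\rho(x)$ count the marks before position $x$. For the analysis, tag the marked items $0,1,2,\dots$ and the unmarked items $-1,-2,\dots$, from left to right. Before stage $j$, for $j=0,\dots,k-1$, every item will lie in its original aligned segment of length $2^j$, at an offset equal to its tag modulo $2^j$.

Consider an aligned segment of length $2^{j+1}$ with start $s$ and midpoint $y$. Modulo $2^{j+1}$, its marked items have tags $\rho(s),\rho(s)+1,\dots$. Since $2^{j+1}$ divides $s$, its unmarked items have tags $\rho(s)-1,\rho(s)-2,\dots$. Thus every residue occurs once, and the left half has residues $\rho(y)-2^j,\dots,\rho(y)-1$. The items at offset $t$ of the two halves have residues $t$ and $t+2^j$ in some order. They must be swapped exactly when bit $j$ of $t-\rho(y)$ is $0$.

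These switch settings form a transparent array $\sigma$. Take a helper $Z$ and swap each pair whose entry of $Z$ is odd. Add $\sigma$ to $Z$, again swap each pair whose entry is odd, and subtract $\sigma$. The net effect is to swap the pairs with $\sigma=1$. After the last stage, we reverse the unmarked suffix.

A general interval splits into $O(\log n)$ intervals whose lengths are powers of two and at most $m$. We partition each one and merge them from left to right by rotations, each made of three reversals. Every stage and reversal is an involution determined by $\mu$, so the opposite order gives $\Pi_\mu^{-1}$.

For the second claim, write $\Pi_\mu=R\,\Pi'$, where $\Pi'$ partitions each piece separately and $R$ rearranges the resulting segments. To add a piece of $\Pi'u$ to $Y$, apply the inverse of that piece's partition to $Y$, add the piece of $u$, and apply the partition. For transparent $v$, the array $Rv$ is a sum of polylogarithmically many shifted segments of $v$. We read the endpoints of each in turn and use Lemma~\ref{lem:closure}(b). The inverses are handled in the same way.
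\end{proof}

We will use this lemma in the following form. A \emph{list} has $\Ot(n)$ entries, identified by their indices $e$. Entries have explicit fields and a transparent flag saying whether they are \emph{active}. A \emph{position field} has nonnegative integer values of magnitude $\Ot(n)$ that are distinct on the active entries. An interval $X$ is \emph{ordered by} a position field $r$ if it consists of equally long chunks, one per active entry, in increasing order of $r$. Fields and flags never depend on $X$.

\begin{corollary}\label{cor:split}
Let $X$ lie outside the loan and be ordered by $r$, and let $f[e]$ be a transparent bit. A short program stably partitions the chunks of $X$ by $f$, and another applies the inverse permutation.
\end{corollary}
\begin{proof}
Let $o[x]$ count the active entries with $r_e=x$, and let $g[x]$ be the sum of $f[e]$ over them. Then $\Pi_o g$ begins with the bits of the chunks in their current order. Repeating each bit once per cell of its chunk gives transparent marks for Lemma~\ref{lem:partition}.
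\end{proof}

\section{Routing by Sliding Windows}\label{sec:route}

We next show how to change an interval from one order to another. We first need hash functions, and we must find them without random bits or space for their descriptions.

\subsection{Hashing in a Full Memory}

A \emph{hashing instance} is a list whose entries have explicit $\beta$-bit \emph{names} $x_e$, a hash length $\ell$, and $T$ \emph{tests}, where $\beta,\ell,T=O(\log n)$. Let $c=\lceil\log(4T\beta)\rceil$. Test $t$ has an explicit interval $P_t$ of at least $c$ of the $\ell$ hash positions, and gives every entry one of $G_t$ explicit \emph{labels}. We require that
\begin{enumerate}
\item $G_t2^{|P_t|}=\Ot(n)$, and
\item at most $2^{|P_t|-c}$ active entries share a label in test $t$.
\end{enumerate}
Let $h:\{0,1\}^\beta\to\{0,1\}^\ell$. Two active entries \emph{collide} under $h$ if their names differ but, in some test $t$, they share a label and their hashes agree on $P_t$. We say that $h$ \emph{isolates} an active entry if that entry collides with no other.

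The next proof follows the compress-or-random approach to catalytic derandomization (see~\cite{Pyne}). Its greedy choice of hash bits is in the style of Hagerup, Miltersen and Pagh~\cite{HMP}.

\begin{lemma}\label{lem:hash}
Given a hashing instance, a short program sets up explicit functions $h_1,\dots,h_L$, with $L=O(\log^3n)$, such that each active entry is isolated by at least one. The indicator that $h_j$ is the first to isolate $e$ is transparent. The functions occupy $O(1)$ control words and $O(\log^5 n)$ bits of the reserve, which a second short program restores.
\end{lemma}
\begin{proof}
We use a part of the reserve on which the instance does not depend.

\emph{Measuring collisions.} Fix an explicit $h$, a test $t$, and an interval $P\subseteq P_t$. Consider the active entries that share the label of $e$ and whose hashes agree with $h(x_e)$ on $P$. Let $D_t(e)$ be the sum of the Hamming distances from $x_e$ to their names.

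This array is transparent. Indeed, for every label, hash value on $P$, coordinate $i$ and bit $\sigma$, count the matching active entries whose names have $\sigma$ at coordinate $i$. This table has size $\Ot(n)$ and is transparent by Lemma~\ref{lem:closure}(b). Each $D_t(e)$ is a sum of $\beta$ of its entries, at explicit indices.

When $P=P_t$ for every $t$, the function $h$ isolates $e$ exactly when $\sum_tD_t(e)=0$. Hence, for any polylogarithmic family of explicit functions, the indicators that $e$ is isolated by $h_j$, first by $h_j$, or by none are all transparent.

\emph{Finding free bits.} Let $B=\lceil\log^3n\rceil$. Read $B\ell\beta$ bits of the reserve as matrices $H_1,\dots,H_B\in\mathbb F_2^{\ell\times\beta}$. If every active entry is isolated by some map $x\mapsto H_jx$, we are done. Otherwise, we find an active entry $e$ that none of them isolates, and keep $e$ in a control word.

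For each $j$, find a test $t$ and an entry $e'$ that collides with $e$ in that test under $H_j$. Let $i$ be the first coordinate at which $x_e$ and $x_{e'}$ differ. Each row of $H_j$ indexed by $P_t$ is orthogonal to $x_e+x_{e'}$, so its $i$th bit is determined by its other bits. Delete these $|P_t|$ bits and shift the rest together. In front of them, write $t$ in $c-1$ bits. Then write, in $|P_t|-c$ bits, the rank of $e'$ among the active entries that share the label of $e$ in test $t$.

This saves one bit. To undo it, we read $t$ and the rank, locate $e'$, shift the bits back, and recompute the deleted ones. In both directions the controller holds $O(1)$ words and shifts one bit at a time. After treating all the matrices, we have $B$ free bits at known locations.

\emph{Choosing the functions.} Let $q$ be one of the first $2\ell\beta$ primes, and let $y$ be a bit string as long as the largest of them. Let $\phi_{q,y}(x)$ be the inner product over $\mathbb F_2$ of $y$ and the binary representation of $x\bmod q$. Fewer than $\beta$ primes divide the difference of two distinct names. So a random $\phi_{q,y}$ agrees on them with probability at most $\theta=\frac12(1+\frac1{2\ell})$.

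Let $R$ be the set of active entries not isolated by the functions chosen so far. We build the next function from left to right, using some $\phi_{q,y}$ for each bit. Let $d_t$ be the number of positions of $P_t$ not yet chosen. Let $C_t=\sum_{e\in R}D_t(e)$, where $P$ is the chosen part of $P_t$. Define
\[
\Psi=\sum_t\omega(d_t)\,C_t,\qquad \omega(d)=2^{-d}(1+d/\ell).
\]
Initially $C_t\le|R|\beta2^{|P_t|-c}$, so $\Psi\le|R|T\beta2^{1-c}\le|R|/2$. Since $\theta\,\omega(d-1)\le\omega(d)$ for $1\le d\le\ell$, a random choice of the next bit does not increase $\Psi$ in expectation. We try all the polylogarithmically many choices and keep the best. Each $C_t$ is $\Ot(n^2)<2^b$ and can be read exactly, and $\ell2^\ell\Psi$ is an integer of $O(1)$ words.

When all bits are chosen, each entry of $R$ that is not isolated contributes at least $1$ to $\Psi$. So the new function isolates at least half of $R$, and $O(\log n)$ functions suffice. Their descriptions take $O(\log^2n\log\log n)\le B$ bits. Isolation is always measured against all active entries, so the indicator of $R$ is computed directly from the stored functions, with no recursion on earlier rounds.
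\end{proof}

At most $O(1)$ uses of this lemma will be in force at once, each with its own part of the reserve.

\subsection{Changing the Order}

As in Valiant--Brebner routing~\cite{VB}, each chunk travels by way of a hashed intermediate address. We do not lay out a network, which would need empty cells. The chunks stay packed, and only their order follows the route.

\begin{lemma}\label{lem:reorder}
Let $r$ and $w$ be position fields of a list. If $X$ lies outside the loan and is ordered by $r$, then a short program orders it by $w$.
\end{lemma}
\begin{proof}
Suppose that both fields have $a$ bits, where $2^a=\Ot(n)$. Use the names $x_e=r_e$, and set $\beta=a$, $T=2a+1$ and $\ell=a+c$. For a hash function $h$ and $0\le k\le2\ell$, define
\begin{align*}
z_e&=2^cr_e+2^\ell h(r_e)+2^{2\ell}w_e,\\
W_k(e)&=\lfloor z_e/2^k\rfloor\bmod 2^\ell .
\end{align*}
Thus $W_k$ is a window of $\ell$ bits that slides from $W_0=2^cr$ to $W_{2\ell}=w$.

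For $k<c$ the window contains all of $r_e$, and for $k>2\ell-c$ it contains all of $w_e$. Each of the other $T$ values of $k$ gives a test. Its interval $P_k$ consists of the $\min(k,2\ell-k)$ hash positions in the window, and its label consists of the other bits of the window. The label contains all but $|P_k|-c$ bits of $r_e$ if $k\le\ell$, and all but $|P_k|-c$ bits of $w_e$ otherwise. Both fields are distinct on active entries and $2^\ell=\Ot(n)$, so this is a hashing instance.

Apply Lemma~\ref{lem:hash}, and let \emph{class} $j$ consist of the entries first isolated by $h_j$. With $h=h_j$, every $W_k$ is a position field on class $j$.

We first bring the classes together. For $j=1,\dots,L$, apply Corollary~\ref{cor:split} to the suffix holding classes $j$ and above, moving class $j$ to its front. Each class is now contiguous and ordered by $W_0$.

Suppose that class $j$ is ordered by $W_k$. Let $f_e$ be bit $k+\ell$ of $z_e$, so that
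\[
W_{k+1}(e)=2^{\ell-1}f_e+\lfloor W_k(e)/2\rfloor .
\]
Use Corollary~\ref{cor:split} to move the chunks with $f_e=0$ to the front of the class. The values of $W_{k+1}$ are now nondecreasing. They are also distinct, so the class is ordered by $W_{k+1}$. The marks for this round involve only the class flags and the explicit values $W_k(e)$ and $f_e$.

After $2\ell$ rounds per class, every class is ordered by $w$. This is the arrangement that our first step, with $w$ in place of $r$, would produce from an interval ordered by $w$. We finish by applying the inverse of that step and restoring the reserve.
\end{proof}

\section{Sorting and Moving at Every Processor Count}\label{sec:main}

Lemma~\ref{lem:reorder} sorts by distinct keys of magnitude $\Ot(n)$. In this section, we extend it to all $O(\log n)$-bit keys, let it act on the whole array, and then handle repeated sources and destinations.

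\subsection{Addresses and Ranks}

Consider $N=\Ot(n)$ entries with explicit $O(\log n)$-bit names, all active. Apply Lemma~\ref{lem:hash} with one test, one label, and all $\ell=\lceil\log N\rceil+c$ hash positions. The \emph{address} of $e$ is $j2^\ell+h_j(x_e)$, where $h_j$ is the first function to isolate $e$. Addresses have magnitude $\Ot(n)$, and two entries have the same address exactly when they have the same name.

Each entry has $L$ explicit candidate addresses, and the indicator of the true one is transparent. Given a transparent $u$, we can therefore scatter its entries to their addresses and gather the totals back. So $\sum_{e':\,x_{e'}=x_e}u[e']$ is transparent.

Now take a list with explicit keys of $\kappa=O(\log n)$ bits. For $0\le d\le\kappa$, the pair $(e,d)$ denotes the node at depth $d$ above the key of $e$ in the binary trie. Its name consists of $d$ and the first $d$ bits of that key. We set up addresses for these names. Then the number $\mathrm{size}(e,d)$ of active keys below the node is transparent. So is the number of active keys to its left,
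\[
\mathrm{left}(e,d)=\sum_{i=1}^{d}\gamma_{e,i}\bigl(\mathrm{size}(e,i-1)-\mathrm{size}(e,i)\bigr),
\]
where $\gamma_{e,i}$ is the $i$th most significant bit of the key. In particular, $\mathrm{rank}(e)=\mathrm{left}(e,\kappa)$, the number of active entries with a strictly smaller key, is transparent.

\subsection{Meeting in the Trie}

Ranks are not explicit, so we cannot use them as a position field. Instead, we repeatedly concatenate chunks of consecutive ranks. Two such chunks can find each other because they share a trie node, which is on a short explicit list of candidates for each of them.

\begin{lemma}\label{lem:power}
Suppose that a list has $2^g$ active entries, with distinct explicit $O(\log n)$-bit keys. Let $X$ lie outside the loan and hold one cell per active entry, in index order. A short program puts $X$ in key order, and another applies the inverse permutation.
\end{lemma}
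\begin{proof}
Set up addresses for the trie nodes. A \emph{leader} of level $k$ is an active entry whose rank is divisible by $2^k$. At level $k$, the interval $X$ will have one chunk per leader, in index order. The chunk of the leader of rank $\rho$ will hold the items of ranks $\rho,\dots,\rho+2^k-1$, in that order. This holds initially for $k=0$, and for $k=g$ it is our goal.

For $k<g$, pair the leaders whose ranks differ only in bit $k$. The \emph{meeting node} of a pair is the lowest common ancestor of its two keys. Different pairs have different meeting nodes. Otherwise, we would have keys $y_1<y_2<y_3<y_4$ such that $y_1,y_3$ lie in the left subtree of a node and $y_2,y_4$ lie in its right subtree, contradicting $y_2<y_3$.

The rank $\rho'$ of the partner of a leader $e$ is transparent. Hence so is the indicator $I(e,d)$ of
\[
\mathrm{left}(e,d)\le\rho'<\mathrm{left}(e,d)+\mathrm{size}(e,d).
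\]
The node $(e,d)$ is the meeting node exactly when $I(e,d)=1$ and $I(e,d+1)=0$.

Form a list of all tuples $(e,d,j,\sigma)$ with $d<\kappa$, $j\le L$ and $\sigma\in\{0,1\}$. Give a tuple the explicit fields $r=e$ and $w=2\alpha+\sigma$, where $\alpha$ is the $j$th candidate address of $(e,d)$. Make it active if $e$ is a leader, $(e,d)$ is its meeting node, $\alpha$ is the true address of that node, and $\sigma$ is bit $k$ of $\mathrm{rank}(e)$. These flags are transparent. Each leader has exactly one active tuple, and $r$ and $w$ are both position fields.

Use Lemma~\ref{lem:reorder} to order $X$ by $w$. The chunks of each pair are now adjacent, with the lower ranks first. Regard them as one chunk belonging to the tuple with $\sigma=0$. These tuples correspond to the leaders of level $k+1$. A second use of Lemma~\ref{lem:reorder}, from $w$ to $r$ on these tuples, completes the level.

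For the inverse, go through these steps backwards with the roles of $r$ and $w$ exchanged.
\end{proof}

\subsection{Stationary-Key Sorting}

So far, the cells of the loan could not be moved. To move them we must change loans, which changes the hash functions. Call an array \emph{portable} if it is determined by the read-only input and $O(1)$ integer parameters, and becomes transparent for any loan after $O(1)$ uses of Lemma~\ref{lem:hash}. Addresses need not be portable. However, ranks are portable whenever the flags are portable and the keys come from the input. Our closure rules preserve portability when their explicit data come from the input.

If $\mu$ is portable, we can apply $\Pi_\mu$ or its inverse to \emph{any} interval of $A$. We partition each half with a loan disjoint from that half, and combine the halves by a rotation. Such a loan exists because at least $\lfloor n/2\rfloor$ cells remain, in at most two intervals.

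\begin{lemma}\label{lem:sort}
If the keys come from the input and the flags are portable, then Lemma~\ref{lem:power} holds for any interval $X$ of $A$, of any length.
\end{lemma}
\begin{proof}
Cut the ranks into $O(\log n)$ consecutive groups whose sizes are powers of two and at most $n/2$. Move each group in turn to the front of the remaining suffix, as in Corollary~\ref{cor:split} with $r_e=e$. The marks are defined from the flags and ranks, so they are portable. Each group is now contiguous and in index order. Sort it by Lemma~\ref{lem:power}, with a loan disjoint from it. For the inverse, undo these steps in the opposite order.
\end{proof}

Taking the keys $(K[i],i)$ and applying Lemma~\ref{lem:short} gives our first theorem.

\begin{theorem}\label{thm:sort}
For every $p\le n$, stationary-key sorting of $n$ words by $O(\log n)$-bit integer keys can be done deterministically in $O((n/p)\polylog n)$ time on a $p$-processor EREW PRAM, with $O(1)$ words per processor and no auxiliary shared memory. The inverse permutation can be applied within the same bounds.
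\end{theorem}

Suppose that a key fits in a word. Apply the inverse permutation to $A$, XOR each $K[i]$ into $A[i]$, and apply the sorting permutation. The original entries return to their places, and the keys arrive in sorted order. This sharpens Corollary~1.3 of~\cite{MSW} for keys of logarithmic length.

\begin{corollary}
Given $n$ read-only $O(\log n)$-bit integers, a deterministic sequential algorithm with $O(\log n)$ clean bits XORs their sorted list into an arbitrary array of $n$ words in $n\polylog n$ time. It uses no other memory.
\end{corollary}

By contrast, printing the sorted list from left to right with $O(\log n)$ clean bits takes $\Omega(n^2/\log n)$ time, even with catalytic memory~\cite[Theorem~1.8]{MSW}.

\subsection{Simultaneous Moves}

We now return to the IJ swap. Append a move $(x,x)$ for every cell $x$. This does not change the required output, and every cell becomes a destination.

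A move is a \emph{winner} if it is the first move with its destination. A winner is \emph{principal} if it is the first winner with its source. Both flags are portable, because an active entry $i$ is the first with field value $f_i$ exactly when its ranks under the keys $f_i$ and $(f_i,i)$ agree.

Let there be $k$ principal moves. Their sources are distinct, and so are their destinations. Let the portable arrays $\mu$ and $\nu$ mark these sources and destinations, respectively. If $A_0$ is the original array, the required output is $GA_0$, where
\[
(Gu)[x]=\sum_{i:\,w_i=x}[\,i\text{ is a winner}\,]\cdot u[r_i].
\]
The linear map $G$ reads only entries marked by $\mu$, and it preserves transparency by Lemma~\ref{lem:closure}. We proceed in four steps.

\emph{Step 1.} Apply $\Pi_\mu$ to $A$ and set $A[k..n)$ to zero. Call the result $A_1$. Only entries that $G$ ignores were erased, so $G\,\Pi_\mu^{-1}A_1=GA_0$.

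\emph{Step 2.} Cut $[0,k)$ and $[k,n)$ into $O(1)$ intervals of length at most $n/4$. For each pair of these intervals $I\subseteq[0,k)$ and $J\subseteq[k,n)$, choose a loan disjoint from both. One exists because at least $n/2$ cells remain, in at most three intervals. Let $u_I$ equal $A$ on $I$ and zero elsewhere. This array is explicit while we hold $I$ fixed, so $\Pi_\nu G\,\Pi_\mu^{-1}u_I$ is transparent. Add its entries with indices in $J$ to the cells of $J$. The arrays $u_I$ sum to $A_1$, so afterwards $A$ agrees with $\Pi_\nu GA_0$ on $[k,n)$.

\emph{Step 3.} The cells $A[0..k)$ hold the values of the principal moves in order of source. Use Lemma~\ref{lem:sort} backwards with keys $r_i$, and then forwards with keys $w_i$. The values are now in order of destination, so $A=\Pi_\nu GA_0$.

\emph{Step 4.} Apply $\Pi_\nu^{-1}$.

Each step is a short program, so Lemma~\ref{lem:short} yields the answer to our question.

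\begin{theorem}\label{thm:move}
For every $p\le n$, any read-only list of at most $n$ simultaneous moves can be executed on an array of $n$ words deterministically in $O((n/p)\polylog n)$ time on a $p$-processor EREW PRAM, with $O(1)$ words per processor and no auxiliary shared memory.
\end{theorem}

Special cases are the gather $A[i]\leftarrow A[f(i)]$ and the scatter $A[f(i)]\leftarrow A[i]$ for an arbitrary read-only map $f$.

\section{A Lower Bound for Comparison Keys}\label{sec:lower}

Finally, suppose that the only access to the keys is to ask whether $K[i]<K[j]$. With $n$ processors, stationary-key sorting is still easy: they sort the indices in their stashes in $O(\log^2n)$ time and make one IJ swap. We show that this does not scale down. The proof combines the adjacent-pairs argument of Borodin et al.~\cite{BFMUW} with a count of memory states like the one used for catalytic lower bounds in~\cite{MSW}.

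\begin{theorem}\label{thm:lower}
Consider a deterministic PRAM algorithm for stationary-key sorting with $p\le n$ processors, $O(1)$ words per processor, and no auxiliary shared memory. If it accesses the keys only by comparisons, then it takes $\Omega((n/p)^{3/2}/\sqrt{\log n})$ time in the worst case, whatever operations it performs on the words of $A$.
\end{theorem}
\begin{proof}
Let $S=\Theta(p\log n)$ bound the number of bits of state outside $A$, including program counters, and let $k=S+\lceil\log n\rceil+2$. We consider inputs with distinct keys and distinct entries in $A$. There are $n!$ key orders and at least $2^{nb-1}$ such arrays.

The algorithm must compare all $n-1$ pairs of keys with adjacent ranks. Otherwise, exchanging such a pair would change the required output without changing the execution. If $k>n/4$, the claimed bound is $O(n/p)$ and already follows. So assume that $k\le n/4$.

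Let $h=\lfloor\sqrt{kn/22}\rfloor$, which is at least $p$ for large $n$. Divide time into \emph{epochs} of $\lfloor h/p\rfloor$ steps. An epoch is \emph{productive} if it compares at least $k$ different adjacent pairs.

Fix a state, consisting of $A$ and the $S$ other bits, and run one epoch from it under a uniformly random key order. Condition on the outcomes of its comparisons. This fixes the set of $v\le2h$ keys involved and constrains only their relative order. So their ranks form a uniformly random $v$-subset of the $n$ ranks. In a productive epoch, at least $k$ of the $v-1$ gaps in this subset equal $1$. Any $k$ specified gaps do so with probability $\binom{n-k}{v-k}/\binom nv\le(v/n)^k$. Hence the epoch is productive with probability at most
\[
\binom{v}{k}\Bigl(\frac vn\Bigr)^k\le\Bigl(\frac{4eh^2}{kn}\Bigr)^k\le2^{-k}.
\]

For a fixed key order, different initial arrays have different outputs, so they lead to different states at every time. There are at most $2^{nb+S}$ states. Thus the $j$th epoch is productive on at most $2^{nb+S-k}n!$ inputs, which is a fraction of at most $2^{S+1-k}\le1/(2n)$.

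Therefore, on some input, none of the first $n$ epochs is productive. On that input the algorithm begins at least $(n-1)/k$ epochs, and its running time is at least
\[
\Bigl(\frac{n-1}{k}-1\Bigr)\Bigl\lfloor\frac hp\Bigr\rfloor
=\Omega\Bigl(\frac{n^{3/2}}{p\sqrt k}\Bigr)
=\Omega\Bigl(\frac{(n/p)^{3/2}}{\sqrt{\log n}}\Bigr).\qedhere
\]
\end{proof}

\begin{corollary}
Stationary-key sorting has a deterministic Synchronous Strict PIP algorithm for $O(\log n)$-bit integer keys, and has none for keys that can only be compared.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{GS}
M.~T. Goodrich and V.~Sridhar, ``Raiders of the lost log: Synchronous parallel in-place models and algorithms,'' arXiv:2606.15969, 2026.

\bibitem{Brent}
R.~P. Brent, ``The parallel evaluation of general arithmetic expressions,'' \textit{J. ACM}, vol.~21, no.~2, 1974.

\bibitem{GOS}
Y.~Gu, O.~Obeya, and J.~Shun, ``Parallel in-place algorithms: Theory and practice,'' in \textit{Proc. APOCS}, 2021.

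\bibitem{FMP}
F.~E. Fich, J.~I. Munro, and P.~V. Poblete, ``Permuting in place,'' \textit{SIAM J. Comput.}, vol.~24, no.~2, 1995.

\bibitem{DGP}
B.~Dudek, P.~Gawrychowski, and K.~Pokorski, ``Strictly in-place algorithms for permuting and inverting permutations,'' arXiv:2101.03978, 2021.

\bibitem{RSL}
L.~Rideau, B.~P. Serpette, and X.~Leroy, ``Tilting at windmills with Coq: Formal verification of a compilation algorithm for parallel moves,'' \textit{J. Autom. Reasoning}, vol.~40, no.~4, 2008.

\bibitem{Shibata}
N.~Shibata, ``Compressed planning for in-place interval relocation: Unit write amplification and bounded-scratch parallelism,'' arXiv:2612.41375.

\bibitem{FMPa}
G.~Franceschini, S.~Muthukrishnan, and M.~P\u{a}tra\c{s}cu, ``Radix sorting with no extra space,'' in \textit{Proc. ESA}, 2007.

\bibitem{HM}
C.~Hutton and A.~Melrod, ``Encoding schemes for parallel in-place algorithms,'' arXiv:2503.06999, 2025.

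\bibitem{BCKLS}
H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman, ``Computing with a full memory: Catalytic space,'' in \textit{Proc. STOC}, 2014.

\bibitem{MSW}
A.~Morrison Orozco, N.~Sheffield, and R.~Williams, ``Computing faster with a full memory: Catalytic algorithms break time-space lower bounds,'' arXiv:2610.24377, 2026.

\bibitem{CGMPS}
J.~Cook, S.~Ghentiyala, I.~Mertz, E.~Pyne, and N.~Sheffield, ``The structure of in-place space-bounded computation,'' arXiv:2510.12005, 2025.

\bibitem{Batcher}
K.~E. Batcher, ``Sorting networks and their applications,'' in \textit{Proc. AFIPS Spring Joint Computer Conference}, 1968.

\bibitem{BC}
M.~Ben-Or and R.~Cleve, ``Computing algebraic formulas using a constant number of registers,'' \textit{SIAM J. Comput.}, vol.~21, no.~1, 1992.

\bibitem{Leighton}
F.~T. Leighton, \textit{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann, 1992.

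\bibitem{Barenco}
A.~Barenco et al., ``Elementary gates for quantum computation,'' \textit{Phys. Rev. A}, vol.~52, no.~5, 1995.

\bibitem{Pyne}
E.~Pyne, ``Derandomizing logspace with a small shared hard drive,'' in \textit{Proc. CCC}, 2024.

\bibitem{HMP}
T.~Hagerup, P.~B. Miltersen, and R.~Pagh, ``Deterministic dictionaries,'' \textit{J. Algorithms}, vol.~41, no.~1, 2001.

\bibitem{VB}
L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel communication,'' in \textit{Proc. STOC}, 1981.

\bibitem{BFMUW}
A.~Borodin, F.~Fich, F.~Meyer auf der Heide, E.~Upfal, and A.~Wigderson, ``A time-space tradeoff for element distinctness,'' \textit{SIAM J. Comput.}, vol.~16, no.~1, 1987.

\end{thebibliography}

\end{document}
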